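\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}{^{(n)}}
\newcommand{\convlaw}{\overset{\mathrm{law}}{\longrightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random truncations and Doob's inequality]
{Random truncations of Haar matrices and Doob's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60F17, 60G44}
\keywords{Haar measure, random truncation, Brownian bridge, maximal inequality}

\begin{abstract}
Let $U$ be a Haar unitary or Haar orthogonal matrix of size $n$, and retain
its rows with probability $s$ and its columns with probability $t$,
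independently. Donati-Martin and Rouault proved that the squared Frobenius norm
of the resulting submatrix, centered and divided by $\sqrt n$, has a Gaussian
limit as a process in $(s,t)$. We give a short proof, by two applications of
Doob's inequality. The only property of the Haar measure that it uses is the
bound $\E|U_{ij}|^4\le 3/n^2$. We also show that a deterministic sequence of
unitary matrices gives this limit if and only if $\sum_{i,j}|U_{ij}|^4=o(n)$.
Almost every sequence of Haar matrices satisfies this condition, which proves a
conjecture of Beffara, Donati-Martin and Rouault.
\end{abstract}

\maketitle

\section{Introduction}

Take a Haar distributed matrix $U$ in $\mathbb U(n)$ or $\mathbb O(n)$, and sum
the numbers $|U_{ij}|^2$ over its upper left corner of size
$\lfloor ns\rfloor\times\lfloor nt\rfloor$. Donati-Martin and Rouault
\cite{DR1} showed that the centered sum, as a process in $(s,t)\in[0,1]^2$,
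converges to a multiple of the tied-down bivariate Brownian bridge. An
analogous theorem for uniform permutation matrices, where the fluctuations have
order $\sqrt n$, had been obtained by Chapuy \cite{Chapuy}.

A second way to truncate was studied by Farrell \cite{Farrell}, both for Haar
matrices and for the matrix of the discrete Fourier transform (DFT). Here
independent coin tosses retain each row with probability $s$ and each column
with probability $t$. Call $\mathcal T\sn_{s,t}$ the sum of the $|U_{ij}|^2$
over the retained entries. The main theorem of \cite{DR2} states that, in both
models, $n^{-1/2}(\mathcal T\sn-\E\mathcal T\sn)$ converges to a Gaussian
process built from two independent Brownian bridges.

As observed in \cite{DR2}, the centered process is the sum of a linear part, to
which Donsker's theorem applies, and a bilinear remainder $\mathcal Z\sn$. The
difficulty is to show that the remainder is of smaller order than $\sqrt n$,
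uniformly in $(s,t)$. We know of two proofs. The one in \cite{DR2} finds the
finite dimensional limits of $\mathcal Z\sn$ by Lindeberg replacement and
Weingarten calculus. It then obtains tightness of $n^{-1/2}\mathcal Z\sn$ from a
criterion of Davydov and Zitikis \cite{DZ}, through sixth moments of increments
and estimates on uniform spacings. The later proof by Beffara, Donati-Martin
and Rouault \cite{BDR} represents the random truncation as a time change of the
deterministic one. This reduction is short, but it rests on the theorem of
\cite{DR1}, whose proof uses joint moments of all degrees of the entries
(see \cite[Sec.~5]{BDR}).

Here the remainder is handled by a single inequality,
\begin{equation}\label{intro}
\E\sup_{s,t}\big|\mathcal Z\sn_{s,t}\big|^2\le 64\sum_{i,j}\E|U_{ij}|^4 .
\end{equation}
To prove it we use Doob's inequality once in $s$ and once in $t$. This replaces
the supremum by the value at $(1/2,1/2)$, which is a sum of orthogonal terms.
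For a Haar matrix the right side of \eqref{intro} is at most $192$, and the
theorem follows. No tightness criterion and no joint moment of distinct entries
is needed. Since \eqref{intro} holds for each fixed matrix, it also leads to a
description of the deterministic sequences for which the theorem is true, a
question raised in \cite[Sec.~5]{BDR}, and to a proof of Conjecture~2 of that
paper.

The tools are classical. Dividing a uniform empirical process by $1-s$ to get a
martingale is a standard device (see \cite{SW}), and applying Doob's inequality
to one parameter at a time is the idea of Cairoli's inequality \cite{Cairoli}.
The closest use of such martingales that we know of is by Janson
\cite{Janson}. He studies, with one time parameter, the number of visible edges
of a graph whose vertices are uncovered at independent uniform times.

Throughout, $\convlaw$ denotes convergence in distribution in the Skorokhod
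space $D([0,1]^2)$, for which we refer to \cite{BW}. In this space, as in
$D([0,1])$, the Skorokhod distance is at most the uniform distance, convergence
to a continuous limit is uniform, and the evaluation maps generate the Borel
$\sigma$-field.

Sec.~2 fixes the notation and Sec.~3 contains the statements. They are proved
in Sec.~4, apart from an elementary bound on the moments of one entry of a Haar
matrix, which is checked in Sec.~5.

\section{Notations}

\subsection{The main statistics}

Let $R_i$, $C_j$ $(i,j\ge1)$ be independent random variables, uniform on
$[0,1]$. Let $U=U\sn$ be an $n\times n$ matrix, random or not, independent of
these variables. We always assume that each row and each column of
$(|U_{ij}|^2)$ sums to $1$. This is so when $U$ is unitary, and also when all
its entries have modulus $n^{-1/2}$. For $s,t\in[0,1]$ put
\[
\mathcal T\sn_{s,t}=\sum_{i,j=1}^n|U_{ij}|^2\,\one_{R_i\le s}\one_{C_j\le t},
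\qquad
Q_n=\sum_{i,j=1}^n|U_{ij}|^4 .
\]
Note that $Q_n\le n$ and $\E\mathcal T\sn_{s,t}=nst$. We write
\[
\xi_i(s)=\one_{R_i\le s}-s,\qquad \eta_j(t)=\one_{C_j\le t}-t
\]
for the centered indicators, and
\[
G\sn_s=n^{-1/2}\sum_{i=1}^n\xi_i(s),\qquad
F\sn_t=n^{-1/2}\sum_{j=1}^n\eta_j(t)
\]
for the two empirical processes. Expanding $(s+\xi_i(s))(t+\eta_j(t))$ and
using the row and column sums gives the decomposition of \cite{DR2},
\begin{equation}\label{dec}
n^{-1/2}\big(\mathcal T\sn-\E\mathcal T\sn\big)
=\mathcal W\sn+n^{-1/2}\mathcal Z\sn,
\end{equation}
where
\[
\mathcal W\sn_{s,t}=sF\sn_t+tG\sn_s,\qquad
\mathcal Z\sn_{s,t}=\sum_{i,j=1}^n|U_{ij}|^2\,\xi_i(s)\eta_j(t).
\]
Finally, set $\eps_i=2\xi_i(1/2)$ and $\eps'_j=2\eta_j(1/2)$. These variables
are independent and uniform on $\{-1,1\}$.

\subsection{The limiting process}

Let $B_0$ and $B_0'$ be independent standard Brownian bridges, and put
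\[
\mathcal W^{(\infty)}(s,t)=sB_0(t)+tB_0'(s).
\]
This is a continuous centered Gaussian process. Its covariance between $(s,t)$
and $(s',t')$ equals $ss'(t\wedge t')+(s\wedge s')tt'-2ss'tt'$.

\section{Convergence in distribution}

We start with the theorem to be proved, which is Theorem~3.3 of \cite{DR2}.

\begin{thm}[Donati-Martin and Rouault]\label{main}
Suppose that one of the following holds:
\begin{enumerate}
\item $|U_{ij}|^2=1/n$ a.s.\ for all $i,j$, as for the DFT matrix;
\item $U$ is Haar distributed on $\mathbb U(n)$ or on $\mathbb O(n)$.
\end{enumerate}
Then, as $n\to\infty$,
\begin{equation}\label{cv}
n^{-1/2}\big(\mathcal T\sn-\E\mathcal T\sn\big)\convlaw\mathcal W^{(\infty)}.
\end{equation}
\end{thm}

Both cases come from the following bound on the last term of \eqref{dec}.

\begin{prop}\label{max}
For every $n$ and every $U$ as in Sec.~2,
\[
\E\sup_{s,t\in[0,1]}\big|\mathcal Z\sn_{s,t}\big|^2\le 64\,\E Q_n .
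\]
\end{prop}

In the next statement the matrices are frozen, and only the truncation is
random. It is not needed for Theorem~\ref{main}.

\begin{thm}\label{quenched}
\begin{enumerate}
\item For a deterministic sequence $U\sn\in\mathbb U(n)$, the convergence
\eqref{cv} holds if and only if $Q_n/n\to0$.
\item Let the matrices $U\sn$, $n\ge1$, be Haar distributed on $\mathbb U(n)$
or on $\mathbb O(n)$, with an arbitrary joint law. Then almost every
realization of $(U\sn)$, regarded as a deterministic sequence, satisfies
\eqref{cv}.
\end{enumerate}
\end{thm}

Part (1) identifies the set called $\mathcal E$ in \cite[Sec.~5]{BDR}, and part
(2) is Conjecture~2 there.

\begin{rem}
Proposition~\ref{max} is sharp up to the constant, because
$\E|\mathcal Z\sn_{1/2,1/2}|^2=\E Q_n/16$. It gives the size of
$\mathcal Z\sn$ but not its limit law. That finer question is treated in
\cite[Prop.~3.5]{DR2} and \cite[Sec.~4.3]{BDR}; we neither use nor reprove
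those results.
\end{rem}

\section{Proofs}

Besides the basic facts on weak convergence, we use two textbook results.
\begin{itemize}
\item \emph{Doob's inequality} \cite[Ch.~II, Thm.~1.7]{RY}. A nonnegative right
continuous submartingale $(N_s)_{0\le s\le a}$ satisfies
$\E\sup_{s\le a}N_s^2\le4\,\E N_a^2$.
\item \emph{Donsker's theorem} \cite[Thm.~14.3]{Bil}. The uniform empirical
process $G\sn$ converges in distribution in $D([0,1])$ to a Brownian bridge.
\end{itemize}
The second one is just the restriction of \eqref{cv} to the edge $t=1$, where
the matrix plays no role. All suprema below are measurable, by right
continuity.

\subsection{Proof of Proposition \ref{max}}

We first treat one parameter, allowing vector coefficients.

\begin{lem}\label{one}
For any vectors $x_1,\dots,x_n$ in a real normed space,
\[
\E\sup_{s\in[0,1]}\Big\|\sum_i\xi_i(s)x_i\Big\|^2
\le 8\,\E\Big\|\sum_i\eps_ix_i\Big\|^2 .
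\]
\end{lem}

\begin{proof}
Let $X_s=\sum_i\xi_i(s)x_i$ and
$\mathcal F_s=\sigma(\one_{R_i\le r}:r\le s,\ i\le n)$. Fix $s\le1/2$. On
$\{R_i\le s\}$ we have $\eps_i=1$. On $\{R_i>s\}$ the law of $R_i$ given
$\mathcal F_s$ is uniform on $(s,1]$, so $\eps_i$ has conditional mean
$-s/(1-s)$. In both cases $\E[\eps_i\mid\mathcal F_s]=\xi_i(s)/(1-s)$. Hence
\[
\frac{X_s}{1-s}=\E\Big[\sum_i\eps_ix_i\,\Big|\,\mathcal F_s\Big],
\qquad 0\le s\le 1/2,
\]
is a right continuous martingale in the finite dimensional span of the $x_i$,
with final value $\sum_i\eps_ix_i$. Its norm is a submartingale which dominates
$\|X_s\|$, and Doob's inequality gives
\[
\E\sup_{s\le1/2}\|X_s\|^2\le4\,\E\Big\|\sum_i\eps_ix_i\Big\|^2 .
\]
Replacing every $R_i$ by $1-R_i$ preserves the law of the sample and turns
$X_s$ into $-X_{(1-s)-}$. Since $X$ is right continuous and $X_1=0$, the same
bound therefore holds for the supremum over $[1/2,1]$. Adding the two bounds
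proves the lemma.
\end{proof}

We turn to the proposition. By conditioning on $U$, we may assume that the
numbers $a_{ij}=|U_{ij}|^2$ are constants. Given $(C_j)$, apply the lemma to
the functions $x_i=\sum_ja_{ij}\eta_j(\cdot)$, with the supremum norm on
$[0,1]$. Then, given $(R_i)$, apply it to the sample $(C_j)$ and the real
numbers $x_j=\sum_ia_{ij}\eps_i$. This yields
\begin{align*}
\E\sup_{s,t}\Big|\sum_{i,j}a_{ij}\xi_i(s)\eta_j(t)\Big|^2
&\le 8\,\E\sup_t\Big|\sum_{i,j}a_{ij}\eps_i\eta_j(t)\Big|^2\\
&\le 64\,\E\Big|\sum_{i,j}a_{ij}\eps_i\eps'_j\Big|^2
=64\sum_{i,j}a_{ij}^2,
\end{align*}
because the products $\eps_i\eps'_j$ are orthonormal. \qed

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

In case (1) we have $Q_n=1$. In case (2) we have $\E Q_n\le3$ by \eqref{mom}
below. So it suffices to prove \eqref{cv} whenever $\E Q_n/n\to0$.

By Donsker's theorem and independence, $(F\sn,G\sn)$ converges in distribution
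to $(B_0,B_0')$. The map sending $(f,g)$ to the function $sf(t)+tg(s)$ is
measurable and is Lipschitz for the uniform norms. It is therefore Skorokhod
continuous at every pair of continuous functions, and the continuous mapping
theorem gives $\mathcal W\sn\convlaw\mathcal W^{(\infty)}$. By
Proposition~\ref{max}, the uniform norm of $n^{-1/2}\mathcal Z\sn$ tends to $0$
in $L^2$. Now \eqref{cv} follows from \eqref{dec} and Slutsky's lemma
\cite[Thm.~3.1]{Bil}. \qed

\subsection{Proof of Theorem \ref{quenched}}

(1) Sufficiency was shown in Sec.~\ref{pfmain}. Conversely, assume \eqref{cv}
and write $a_{ij}=|U_{ij}|^2$. The value at $(1/2,1/2)$ of the left side of
\eqref{cv} is
\[
A_n=\frac1{4\sqrt n}\Big(\sum_i\eps_i+\sum_j\eps'_j
+\sum_{i,j}a_{ij}\eps_i\eps'_j\Big),
\qquad\text{so that}\qquad
\E A_n^2=\frac18+\frac{Q_n}{16n}.
\]
Since $\mathcal W^{(\infty)}$ is continuous, $A_n$ converges in distribution to
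$\mathcal W^{(\infty)}(1/2,1/2)$, whose second moment is $1/8$. It is enough to
show that $(A_n)$ is bounded in $L^4$, for then $\E A_n^2\to1/8$ by uniform
integrability.

For real numbers $c_i$, expanding the fourth power shows that
$\E(\sum_ic_i\eps_i)^4\le3(\sum_ic_i^2)^2$. Thus the first two sums in $A_n$
have fourth moments at most $3n^2$. For the third, put
$Y_i=\sum_ja_{ij}\eps'_j$. The same bound, used twice, and the Cauchy--Schwarz
inequality give
\[
\E\Big(\sum_i\eps_iY_i\Big)^4\le3\sum_{i,k}\E\big(Y_i^2Y_k^2\big)
\le3\Big(\sum_i\big(\E Y_i^4\big)^{1/2}\Big)^2\le9Q_n^2\le9n^2 .
\]
Hence $(A_n)$ is bounded in $L^4$.

(2) Since $\sum_{i,j}|U_{ij}|^2=n$, the Cauchy--Schwarz inequality gives
$Q_n^2\le n\sum_{i,j}|U_{ij}|^6$. By \eqref{mom},
\[
\E\sum_{n\ge1}(Q_n/n)^2\le\sum_{n\ge1}\frac{15}{n^2}<\infty .
\]
So $Q_n/n\to0$ almost surely, and part (1) applies. \qed

\section{Moments}

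Under the Haar measure on $\mathbb U(n)$ or $\mathbb O(n)$,
\begin{equation}\label{mom}
\E|U_{ij}|^4\le\frac3{n^2},\qquad \E|U_{ij}|^6\le\frac{15}{n^3}.
\end{equation}
Here is the usual argument. Let $g$ be a standard Gaussian vector in
$\mathbb C^n$ or $\mathbb R^n$ respectively, with $\E|g_i|^2=1$. Its direction
$g/|g|$ is independent of $|g|$ and is uniform on the unit sphere, as is each
column of $U$. For $k\ge1$, Jensen's inequality then gives
\[
\E|g_i|^{2k}=\E|g|^{2k}\;\E|U_{ij}|^{2k}\ge n^k\,\E|U_{ij}|^{2k}.
\]
For $k=2$ and $k=3$ the left side equals $2$ and $6$ in the complex case, and
$3$ and $15$ in the real case. This proves \eqref{mom}.

\end{document}
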